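\documentclass[draftcls, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1,#2 \rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\begin{document}

\title{A short proof of the BC-OMP recovery condition\\ based on a single error estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block Constrained Orthogonal Matching Pursuit (BC-OMP) is a greedy algorithm that represents a signal with one atom from each of $p$ subdictionaries. Fawzi, Sinn and Frossard proved that it recovers both the atoms and the coefficients when $\mu_{intra}+2(p-1)\mu_{inter}<1$, where the two parameters measure coherence inside and between the subdictionaries. The usual analysis certifies the selections one at a time, and then identifies the coefficients by a second argument. We give a shorter proof that goes in the opposite order. We halt the algorithm at its first mistake, or at its end if it makes none, and observe that the \textit{coefficient error} is at most $\mu_{intra}+2(p-1)\mu_{inter}$ times itself. The coefficients are therefore exact, and the recovery of the atoms follows. The proof consists of one chain of inequalities and makes no use of linear independence. It applies without change to Orthogonal Matching Pursuit.
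\end{abstract}

\begin{IEEEkeywords}
Sparse representations, Orthogonal Matching Pursuit, coherence, exact recovery.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Orthogonal Matching Pursuit (OMP) \cite{pati} is a standard method for computing sparse representations. It repeatedly selects the dictionary atom that is most correlated with the residual, and refits the signal by least squares. In their work on multi-task additive models, Fawzi, Sinn and Frossard \cite{fawzi} introduced a variant, BC-OMP, which takes exactly one atom from each of several subdictionaries. Their main theorem guarantees exact recovery even when the atoms of a subdictionary are nearly parallel, provided that different subdictionaries are sufficiently incoherent.

The proof in \cite{fawzi}, which is the simplest earlier proof we know, is elementary and has three parts. Firstly, it uses the linear independence of the correct atoms to ensure that the residual does not vanish early. Secondly, within an induction on the iterations, it expresses a correct selection as a strict inequality between two maxima, bounds one from below and the other from above, and compares the bounds. Thirdly, it appeals to linear independence again to identify the coefficients.

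We replace these three parts by one estimate. The key idea is to \textit{recover the coefficients first, and deduce the atoms from them}. This is possible because the first mistake of the algorithm and its successful end are instances of the same situation: no correct atom is more correlated with the residual than a certain vector $\mbf{d}$, which is the incorrect atom in one case and the zero vector in the other. In this situation, the coefficient error is bounded by a fraction of itself, so it vanishes.

Many works have analyzed OMP through coherence. Tropp \cite{tropp} derives an exact recovery condition involving a pseudo-inverse, and verifies it with a Neumann series. Wang and Shim \cite{wang} give an inductive proof through restricted isometry constants. The proofs closest to ours are those in \cite{fawzi}, \cite{donoho} and \cite[Prop.~3.5 and Thm.~5.14]{foucart}, which bound correlations in terms of the largest coefficient of the residual. We borrow this way of bounding inner products. Bounding an $\ell_\infty$ norm by a fraction of itself is also classical: it is how one shows that strictly diagonally dominant matrices are invertible \cite{taussky}. Our contribution is to apply this device once, to the coefficient error of the halted algorithm, in such a way that it yields the entire theorem.

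The rest of the paper is organized in three sections and an appendix. Sec.~\ref{sec:prelim} recalls the algorithm, Sec.~\ref{sec:recovery} states and discusses the recovery condition, and Sec.~\ref{sec:conclusion} concludes. The proofs, which rely on no cited result, are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Vectors and matrices are written in bold, $[p]=\{1,\dots,p\}$, and $\|\mbf{z}\|_\infty=\max_j|z_j|$. The pseudo-inverse of $\mbf{U}$ is $\mbf{U}^\dagger$. The dictionary $\mbf{D}=[\mbf{D}_1|\dots|\mbf{D}_p]$ is divided into \textit{subdictionaries} $\mbf{D}_j\in\mathbb{R}^{n\times L_j}$, whose columns $\mbf{d}_{j,l}$, $l\in[L_j]$, are called \textit{atoms}. All atoms have unit Euclidean norm.\footnote{This normalization is implicit in the recovery theorem of \cite{fawzi}, whose proof uses it. The selection rule in \cite{fawzi} divides by the norm of the atom, so normalizing changes neither the selected indices nor the residuals.}

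\subsection{BC-OMP review}

Algorithm~\ref{alg:bcomp} describes BC-OMP. An atom is \textit{available} if no atom of its subdictionary has been selected yet. OMP is the same procedure, except that all atoms not yet selected are available. Ties may be broken in any way.

\begin{algorithm}[ht]
\caption{BC-OMP \cite{fawzi}}
\label{alg:bcomp}
\begin{algorithmic}
\REQUIRE A dictionary $\mbf{D}=[\mbf{D}_1|\dots|\mbf{D}_p]$ and a signal $\mbf{y}$.
\ENSURE The selected atoms and their coefficients.
\STATE Start with the residual $\mbf{r}=\mbf{y}$, an empty matrix $\mbf{U}$, and all coefficients equal to zero.
\FOR{$t=1,\dots,p$}
\STATE \textbf{Selection:} Append to $\mbf{U}$ an available atom $\mbf{d}$ that maximizes $|\ip{\mbf{r}}{\mbf{d}}|$.
\STATE \textbf{Update:} Give the selected atoms the coefficients $\mbf{U}^\dagger\mbf{y}$, and set $\mbf{r}\leftarrow\mbf{y}-\mbf{U}\mbf{U}^\dagger\mbf{y}$.
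\ENDFOR
\end{algorithmic}
\end{algorithm}

Whatever the rank of $\mbf{U}$, the matrix $\mbf{U}\mbf{U}^\dagger$ is the orthogonal projector onto its column space. The residual is therefore orthogonal to every selected atom.

\section{Recovery condition for BC-OMP}\label{sec:recovery}

We consider a signal made of one atom from each subdictionary,
\begin{align}\label{eq:model}
\mbf{y}=\sum_{j=1}^p\gamma_j\mbf{a}_j,\qquad \mbf{a}_j\triangleq\mbf{d}_{j,l_j},
\end{align}
where, as in \cite{fawzi}, no $\gamma_j$ is zero. We call $\mbf{a}_1,\dots,\mbf{a}_p$ the \textit{correct} atoms, and all other atoms \textit{incorrect}. For comparison, we first recall the classical guarantee, which ignores the subdictionaries.

\begin{theorem}[\cite{tropp}]\label{thm:tropp}
Let $\mu$ be the largest absolute inner product of two different atoms. If $(2p-1)\mu<1$, then OMP recovers any combination of $p$ atoms with nonzero coefficients.
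\end{theorem}

For $p\geq2$, one pair of nearly parallel atoms is enough to violate this hypothesis. The authors of \cite{fawzi} therefore distinguish two kinds of pairs.

\begin{definition}[\cite{fawzi}]
With the convention that an empty maximum is zero,
\begin{align*}
\mu_{intra}\triangleq\max_{j}\,\max_{l\neq l'}|\ip{\mbf{d}_{j,l}}{\mbf{d}_{j,l'}}|,
\qquad
\mu_{inter}\triangleq\max_{j\neq j'}\,\max_{l,l'}|\ip{\mbf{d}_{j,l}}{\mbf{d}_{j',l'}}|.
\end{align*}
\end{definition}

Their main result is the following.

\begin{theorem}[Recovery condition \cite{fawzi}]\label{thm:main}
Suppose that
\begin{align}\label{eq:condition}
\rho\triangleq\mu_{intra}+2(p-1)\mu_{inter}<1.
\end{align}
On the signal \eqref{eq:model}, BC-OMP selects exactly the atoms $\mbf{a}_1,\dots,\mbf{a}_p$ and returns the coefficients $\gamma_1,\dots,\gamma_p$. The same is true of OMP.
\end{theorem}

The new proof is given in part A of the Appendix. In \cite{fawzi}, the correct atoms are also assumed to be linearly independent. This could be deduced from \eqref{eq:condition} by diagonal dominance, but our proof needs neither to assume it nor to deduce it. Note that Theorem~\ref{thm:main} contains Theorem~\ref{thm:tropp}: if the dictionary is split into $p$ parts with one correct atom in each, then $\rho\leq(2p-1)\mu$.

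Since our estimate concerns the coefficients, it also handles noise and vanishing $\gamma_j$ with little extra work. The next statement, proved in part B of the Appendix, is not needed for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:ext}
Assume \eqref{eq:condition}. Let $\mbf{y}=\sum_j\gamma_j\mbf{a}_j+\mbf{w}$, where $\boldsymbol\gamma\in\mathbb{R}^p$ is arbitrary and $|\ip{\mbf{w}}{\mbf{d}_{j,l}}|\leq\theta$ for all $j,l$.
\begin{enumerate}
\item BC-OMP and OMP select every $\mbf{a}_j$ with $|\gamma_j|>2\theta/(1-\rho)$, and do so before selecting any incorrect atom.
\item If $\mbf{w}=\mbf{0}$, BC-OMP returns the coefficient $\gamma_j$ for each $\mbf{a}_j$, and zero for every other atom.
\end{enumerate}
\end{proposition}

We close this section with some related results. Dossal and Mallat \cite{dossal} and Gribonval and Nielsen \cite{gribonval} give a recovery condition in terms of sums of correlations with the correct atoms; see \cite[Prop.~2.2]{denis}. It is implied by \eqref{eq:condition}, and thus offers another route to Theorem~\ref{thm:main}, which passes through Tropp's criterion and a Neumann series. Noisy versions for OMP appear in \cite[Prop.~3.2]{denis} and, recently, in \cite[Thm.~1.2]{makurin}, where an induction on the iterations shows that all large coefficients are detected. The threshold in the first part of Proposition~\ref{prop:ext} has the same form as theirs, and we include it only to illustrate the method.

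\section{Conclusion}\label{sec:conclusion}

We derived the recovery condition of Fawzi, Sinn and Frossard from a single estimate on the coefficient error, in which the left-hand side of the condition appears as a contraction factor. The estimate shows at once that the coefficients are exact and that no incorrect atom is selected. It uses only the greedy selection rule and the orthogonality of the residual to the selected atoms.

\appendix

\subsection{Proof of Theorem \ref{thm:main}}

Halt the algorithm when it is about to select an incorrect atom for the first time, and call this atom $\mbf{d}$. If this never happens, the algorithm selects the $p$ correct atoms; let it finish, and put $\mbf{d}=\mbf{0}$. Let $c_j$ be the coefficient of $\mbf{a}_j$ at that moment, and let $e_j=\gamma_j-c_j$, so that the residual is $\mbf{r}=\sum_j e_j\mbf{a}_j$.

Only correct atoms have been selected so far. Each $\mbf{a}_k$ is thus either selected, hence orthogonal to $\mbf{r}$, or available, hence no more correlated with $\mbf{r}$ than the greedy choice $\mbf{d}$. In both cases $|\ip{\mbf{r}}{\mbf{a}_k}|\leq|\ip{\mbf{r}}{\mbf{d}}|$. Consequently, for every $k\in[p]$,
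\begin{align}\label{eq:chain}
|e_k|
=\Big|\ip{\mbf{r}}{\mbf{a}_k}-\sum_{j\neq k}e_j\ip{\mbf{a}_j}{\mbf{a}_k}\Big|
\leq|\ip{\mbf{r}}{\mbf{d}}|+(p-1)\mu_{inter}\|\mbf{e}\|_\infty
\leq\rho\,\|\mbf{e}\|_\infty .
\end{align}
The last step holds because $\ip{\mbf{r}}{\mbf{d}}=\sum_j e_j\ip{\mbf{a}_j}{\mbf{d}}$, and $\mbf{d}$ is either zero or an incorrect atom that shares its subdictionary with exactly one $\mbf{a}_j$.

As $\rho<1$, we get $\mbf{e}=\mbf{0}$, that is, $c_j=\gamma_j$ for all $j$. These coefficients are nonzero, so all $p$ correct atoms have been selected and the run is complete. \qed

\subsection{Proof of Proposition \ref{prop:ext}}

1) Halt the algorithm as above. Now $\mbf{r}=\sum_j e_j\mbf{a}_j+\mbf{w}$, and the inequality $|\ip{\mbf{r}}{\mbf{a}_k}|\leq|\ip{\mbf{r}}{\mbf{d}}|$ holds for the same reason. In \eqref{eq:chain}, the expansions of $\ip{\mbf{r}}{\mbf{a}_k}$ and $\ip{\mbf{r}}{\mbf{d}}$ each gain a term of absolute value at most $\theta$. Hence $\|\mbf{e}\|_\infty\leq\rho\|\mbf{e}\|_\infty+2\theta$, or
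\begin{align}\label{eq:noise}
\|\boldsymbol\gamma-\mbf{c}\|_\infty\leq\frac{2\theta}{1-\rho}.
\end{align}
If $|\gamma_j|$ exceeds this bound, then $c_j\neq0$, so $\mbf{a}_j$ has already been selected.

2) Fix a complete run of BC-OMP. Whenever $\gamma_j=0$, redefine $\mbf{a}_j$ as the atom that this run selects in $\mbf{D}_j$. This changes neither $\mbf{y}$ nor the claim. Halting as above, we obtain $\mbf{c}=\boldsymbol\gamma$ from \eqref{eq:noise} with $\theta=0$. If $\mbf{d}$ were an incorrect atom, say in $\mbf{D}_j$, then $\mbf{a}_j$ would not have been selected, so $\gamma_j=c_j=0$. By our choice of $\mbf{a}_j$, the atom $\mbf{d}$ would then be correct, a contradiction. The run therefore ends with no incorrect atom and with $\mbf{c}=\boldsymbol\gamma$. \qed

\end{document}
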